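# Exact Limit Sets of Difference Quotients in State-Constrained Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of state-constrained linear–quadratic elliptic control problems are known to be Lipschitz continuous in the data. We determine the possible limits of their difference quotients, for distributed control of the Poisson equation with a constant upper bound in dimensions two and three. For quotients between two nearby problems, the limit set is computed exactly at every solution. It depends on the solution only through the active set and the support of the multiplier. For quotients at a fixed problem, we give a bound in terms of the same two sets and show that it is attained, for every such pair of sets, by suitable data. These data can be taken of class $C^\infty$ if the support is the closure of its interior. This characterizes the pairs of sets which guarantee directional differentiability. It also yields a smooth, strictly complementary problem whose difference quotients have an infinite-dimensional limit set and whose control is not Lipschitz stable in any $L^p$ with $p>2$. The example extends to a semilinear equation.

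**Keywords.** Optimal control, elliptic equations, state constraints, graphical derivatives, Lipschitz stability

**Mathematics Subject Classification (2020).** 49K20, 49K40, 49J53, 90C31

## 1. Introduction

We study the first order response to perturbations of the problem

$$\text{Minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2 \tag{1}$$

$$\text{s.t.}\quad -\Delta y=u\ \text{ on }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y\le 1\ \text{ on }\Omega, \tag{2}$$

on a bounded $C^{1,1}$ domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$. After elimination of the control, the optimality system takes the form $\mathcal Ly+\mu=b$. Here $\mathcal L=\gamma\Delta^2+1$, the functional $b$ collects the data, and the multiplier $\mu$ is a nonnegative measure. We write

$$A=\{y=1\},\qquad S=\operatorname{supp}\mu\subset A.$$

Griesse [8, Theorem 2.3] proved that the state $y=y(b)$ and the control are Lipschitz continuous in the data, with values in $H^2(\Omega)$ and $L^2(\Omega)$. In [8, Theorem 3.10] he extended this to a semilinear equation under a coercivity condition. Consequently the quotients

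$$z_k=\frac{y(b_k+t_kh)-y(b_k)}{t_k},\qquad b_k\to b,\quad t_k\searrow0, \tag{3}$$

are bounded. We call them *two-point quotients*, and *one-point quotients* if $b_k=b$. The question of this paper is how much more than boundedness is true.

Let $z$ be a weak limit of (3), and let $\tau=h-\mathcal Lz$ be the corresponding variation of the multiplier. Complementarity readily gives

$$z=0\text{ on }S,\qquad \tau\text{ is supported in }A,\qquad z\tau\ge0\text{ as a distribution}. \tag{4}$$

For one-point quotients, one also has

$$z\le0\text{ on }A,\qquad \tau\ge0\text{ on }\Omega\setminus S. \tag{5}$$

Our main result is that there are no further restrictions, in the following sense.

1. At every solution of (1)–(2), the limits of two-point quotients are exactly the solutions of (4) (Theorem 2.3). The data $b_k$ converge in the norm used in [8]. Neither strict complementarity nor any regularity of $A$ is assumed.
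2. For all compact sets $S\subset A\subset\Omega$, there is a problem with these sets whose one-point quotients accumulate at every solution of (4)–(5), in all directions $h$ (Theorem 2.4). If $S$ is the closure of its interior, one can take $u_d=0$ and $y_d\in C_c^\infty(\Omega)$.

We give three applications. Firstly, we characterize the pairs $(A,S)$ which guarantee directional differentiability (Theorem 4.1). Secondly, we construct a smooth, strictly complementary problem with an infinite-dimensional limit set, for which the $L^2$ norm of the control in the estimate of [8] cannot be replaced by any $L^p$ norm, $p>2$ (Theorem 4.2). Thirdly, we show that the semilinear result of [8] has the same limitations (Theorem 5.1).

Stronger conclusions are known for other constraints. See Malanowski [12] for differentiability under control constraints, and [3] for $L^\infty$ stability under mixed constraints. Haraux [9] and Mignot [13] proved that projections onto polyhedric sets are directionally differentiable. The work closest to ours is that of Rao and Sokołowski [14], see also [18]. They differentiate the projection onto an obstacle set in $H^2_0$ under a condition on the support of the multiplier. For $A=S$, this is essentially the condition that Theorem 4.1 shows to be necessary.

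In general, directional differentiability is equivalent to second order epi-differentiability [6, 7], a criterion which does not describe the limits when it fails. Convex sets with nondifferentiable projections were designed by Kruskal [11] and Shapiro [17]. A geometric characterization of differentiability for sweeping processes is given in [5]. Limiting normals and generalized derivatives for the second order obstacle problem are studied in [10, 15]. We know of no earlier exact description of the limits of (3) for state constraints.

Several of our tools have known origins. Sign conditions like the one in (4) occur in C-stationarity systems [16]. Multiplicative truncation in higher order Sobolev spaces goes back to Hedberg, see [2, 4], and truncation of gradients using maximal functions appears in [1]. Zamfirescu [19] applied Baire category to the nondifferentiability of projections. The central new ingredient is Proposition 3.4, which approximates solutions of $z\tau\ge0$ by finitely many point loads obeying pointwise sign conditions.

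Section 2 states the main theorems and derives (4)–(5). Section 3 constructs the limits. Sections 4 and 5 contain the applications.

We write $W=H^2(\Omega)\cap H_0^1(\Omega)$. This space embeds compactly into $C(\overline\Omega)$ and is closed under products. A functional $\tau\in W'$ is *supported in* a compact set $A\subset\Omega$ if it annihilates all $v\in W$ which vanish near $A$. The inequality $z\tau\ge0$ means $\langle\tau,\varphi z\rangle\ge0$ for all nonnegative $\varphi\in C_c^\infty(\Omega)$. We write $\tilde v\preceq v$ if $\tilde v(x)$ lies between $0$ and $v(x)$ for every $x$. Cutoff functions are smooth, compactly supported, and take values in $[0,1]$.

## 2. Linear–quadratic distributed control

*Assumption 2.1.* The set $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$ domain, $\gamma>0$, and $y_d,u_d\in L^2(\Omega)$.

Put $K=\{y\in W:y\le1\}$ and

$$\langle\mathcal Ly,v\rangle=\int_\Omega(\gamma\,\Delta y\,\Delta v+yv),\qquad \langle b,v\rangle=\int_\Omega (y_dv-\gamma u_d\,\Delta v).$$

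We use the norm $\|v\|_W^2=\langle\mathcal Lv,v\rangle$, which is equivalent to the $H^2$ norm, and its dual norm on $W'$. Since $\Delta:W\to L^2(\Omega)$ is an isomorphism, a perturbation of $b$ in $W'$ is the same as a perturbation of $u_d$ in $L^2(\Omega)$. The perturbation $(\delta_1,\delta_2,\delta_3)$ of [8] adds to $b$ the functional $v\mapsto\langle\delta_1,v\rangle-\int_\Omega(\delta_2+\gamma\delta_3)\Delta v$.

Let $\mathcal N\subset W\times W'$ be the set of pairs $(y,\mu)$ such that $y\in K$ and $\mu$ is a finite nonnegative measure on the compact set $\{y=1\}\subset\Omega$. In these terms, the result of [8] reads as follows.

**Proposition 2.2** (Lipschitz Continuity). *The optimal state $y(b)$ is the unique $y$ with $(y,b-\mathcal Ly)\in\mathcal N$, and*

$$\|y(b')-y(b'')\|_W\le\|b'-b''\|_{W'}. \tag{6}$$

*Proof.* The state $y(b)$ is the projection of $\mathcal L^{-1}b$ onto $K$, which gives (6). It is characterized by $\langle\mu,v-y\rangle\le0$ for all $v\in K$, where $\mu=b-\mathcal Ly$. This inequality holds if and only if $\mu$ is nonnegative and supported in $\{y=1\}$. $\square$

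For compact sets $S\subset A\subset\Omega$ and $h\in W'$, define

$$\begin{aligned}\Lambda_2(h)&=\{z\in W:\ (z,h-\mathcal Lz)\text{ satisfies (4)}\},\\ \Lambda_1(h)&=\{z\in W:\ (z,h-\mathcal Lz)\text{ satisfies (4) and (5)}\}.\end{aligned}$$

When a solution is given, $A$ and $S$ denote its active set and the support of its multiplier. The case $A=\emptyset$ is trivial and is omitted from the proofs.

**Theorem 2.3** (Two-Point Quotients). *Let $b,h\in W'$ be arbitrary. Every weak limit of quotients (3), with $b_k\to b$ in $W'$, lies in $\Lambda_2(h)$. Every element of $\Lambda_2(h)$ is a strong limit of such quotients.*

**Theorem 2.4** (One-Point Quotients).

(a) *For all $b,h\in W'$, every weak cluster point of $(y(b+th)-y(b))/t$ as $t\searrow0$ lies in $\Lambda_1(h)$.*

(b) *Let $S\subset A\subset\Omega$ be compact. There are data $b$ whose solution has active set $A$ and multiplier support $S$, such that for every $h\in W'$, every element of $\Lambda_1(h)$ is a strong cluster point.*

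(c) *If $S=\overline{\operatorname{int}S}$, the data in (b) can be chosen with $u_d=0$, with $y_d,y,u,\mu\in C_c^\infty(\Omega)$, and with $\mu>0$ on $\operatorname{int}S$.*

We first prove the two inclusions.

**Proposition 2.5** (Necessary Conditions). *If the quotients (3) converge weakly to $z$, then $z\in\Lambda_2(h)$. If also $b_k=b$, then $z\in\Lambda_1(h)$.*

*Proof.* Let $(y_k',\mu_k')$ and $(y_k'',\mu_k'')$ belong to $b_k$ and $b_k+t_kh$. Both pairs converge to $(y,\mu)$, and

$$\tau_k:=h-\mathcal Lz_k=(\mu_k''-\mu_k')/t_k\rightharpoonup\tau.$$

By uniform convergence, both active sets eventually lie in any given neighborhood of $A$. Hence $\tau$ is supported in $A$.

Each $x\in S$ is a limit of points $x_k'\in\operatorname{supp}\mu_k'$ and of points $x_k''\in\operatorname{supp}\mu_k''$. Since $z_k(x_k')\le0\le z_k(x_k'')$ and $z_k\to z$ uniformly, we get $z(x)=0$.

For smooth $\varphi\ge0$, complementarity gives

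$$t_k^2\langle\tau_k,\varphi z_k\rangle=\int\varphi(1-y_k')\,d\mu_k''+\int\varphi(1-y_k'')\,d\mu_k'\ge0. \tag{7}$$

The function $z\mapsto\langle\mathcal Lz,\varphi z\rangle$ equals $\gamma\int_\Omega\varphi|\Delta z|^2$ plus weakly sequentially continuous terms. It is therefore weakly sequentially lower semicontinuous, and (7) yields $\langle\tau,\varphi z\rangle\ge0$.

Finally, if $b_k=b$, then each pair $(z_k,\tau_k)$ satisfies (5), and so does the limit. $\square$

For the converse, it suffices to construct secants of $\mathcal N$.

**Lemma 2.6.** *Let $t_k\searrow0$, and suppose that $(y_k,\mu_k)$ and $(y_k,\mu_k)+t_k(\tilde z_k,\tilde\tau_k)$ lie in $\mathcal N$. If $(y_k,\mu_k)\to(y,\mu)$ and $(\tilde z_k,\tilde\tau_k)\to(z,h-\mathcal Lz)$, then the quotients (3) with $b_k=\mathcal Ly_k+\mu_k$ converge strongly to $z$.*

*Proof.* Let $h_k=\mathcal L\tilde z_k+\tilde\tau_k$, so that $h_k\to h$ and $y(b_k+t_kh_k)=y_k+t_k\tilde z_k$. By (6), $\|z_k-\tilde z_k\|_W\le\|h-h_k\|_{W'}$. $\square$

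## 3. Construction of the limits

The construction does not involve $\mathcal L$. It has four steps.

1. We truncate the slope of an $H^2$ function along a set of its zeros, without changing its sign.
2. We approximate $\tau$ by point loads whose signs agree with those of an approximation of $z$.
3. We realize such approximations as secants of $\mathcal N$, which proves Theorem 2.3.
4. We use Baire's theorem to obtain all secant directions at a single base point, which proves Theorem 2.4.

For **Step 1**, fix $s=7/4$. For a ball $B$ of radius $r$ and $v\in H^2(B)$, put

$$G_Bv=\frac1{|B|}\int_B\nabla v,\qquad E_Bv=r\Big(\frac1{|B|}\int_B|\nabla^2v|^s\Big)^{1/s},\qquad \sigma_Bv=|G_Bv|+E_Bv.$$

Since $2s>N$, the Sobolev and Poincaré inequalities give

$$|v(x)-v(x')-G_Bv\cdot(x-x')|\le Cr\,E_Bv\qquad(x,x'\in B), \tag{8}$$

$$|G_{B'}v-G_Bv|+E_{B'}v\le C\,E_Bv\qquad(B'\subset B\text{ a ball of radius}\ge r/5). \tag{9}$$

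Suppose that $v$ vanishes at the center of $B$, and that $\chi\in C_c^\infty(B)$ satisfies $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$. Then (8) and the inequalities of Poincaré and Hölder give

$$\begin{aligned}\|\nabla^2(\chi v)\|_{L^2}&\le C\big(\|\nabla^2v\|_{L^2(B)}+r^{N/2-1}|G_Bv|\big),\\ r^{N/2-1}E_Bv&\le C\|\nabla^2v\|_{L^2(B)}.\end{aligned} \tag{10}$$

For $v\in H^2(\mathbb R^N)$, let

$$H_v(x)=\sup_{B\ni x}\Big(\frac1{|B|}\int_B|\nabla^2v|^s\Big)^{1/s}.$$

Since $s<2$, the maximal theorem shows $H_v\in L^2(\mathbb R^N)$. We have $|\nabla^2v|\le H_v$ a.e. Summing (9) over balls shrinking to $x$ gives

$$|\nabla v(x)-G_Bv|\le Cr\,H_v(x) \tag{11}$$

at each Lebesgue point $x\in B$ of $\nabla v$. We also use that $\nabla^2v=0$ a.e. on $\{v=0\}$.

**Lemma 3.1** (Truncation). *Let $F\subset\Omega$ be compact and nonempty, and let $d=\operatorname{dist}(\cdot,F)$. Let $v\in W$ have compact support in $\Omega$ and vanish on $F$, and extend it by zero. There are functions $v_\eta\in W$, $\eta>0$, with $v_\eta\preceq v$ and the following properties, where $C,c_0>0$ depend only on $N$.*

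(a) $|v_\eta|\le C\eta\,d$.

(b) *In $W$, we have $v_\eta\to v$ as $\eta\to\infty$ and $v_\eta\to0$ as $\eta\to0$.*

(c) *If $x_0\in F$ and $\sigma_{B(x_0,4r)}v\le c_0\eta$, then $v_\eta(x)=v(x)$ whenever $|x-x_0|\le r$ and $d(x)\ge r/2$.*

*Proof.* For $\varepsilon>0$, set

$$\rho=\max\{d,\varepsilon\},\qquad B_x=B(x,2\rho(x)),\qquad \sigma(x)=\sigma_{B_x}v,\qquad \phi=\frac{\eta}{\max\{\eta,\sigma\}}.$$

Each ball $B_x$ meets $F$. Choose a cutoff $\psi\in C_c^\infty(B(0,1/4))$ equal to $1$ on $B(0,1/8)$, and define

$$\Phi(x)=\int k(x,\xi)\phi(\xi)\,d\xi,\qquad k(x,\xi)=\frac{\psi((x-\xi)/\rho(\xi))}{\int\psi((x-\xi')/\rho(\xi'))\,d\xi'}.$$

The function $\Phi$ is smooth, and $0\le\Phi\le1$.

Call $\xi$ a neighbor of $x$ if $|x-\xi|\le\rho(\xi)/4$. Only neighbors contribute to $\Phi$ and its derivatives at $x$. As $\rho$ is $1$-Lipschitz, they satisfy

$$\tfrac45\rho(x)\le\rho(\xi)\le\tfrac43\rho(x),\qquad x\in B_\xi\subset B(x,3\rho(x)). \tag{12}$$

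The numerator of $k$ equals $1$ for $|x-\xi|\le\rho(x)/10$. Hence $\int|\nabla_x^jk(x,\xi)|\,d\xi\le C\rho(x)^{-j}$ for $j\le2$. In particular, $|\nabla\Phi|\le C/\rho$.

For a neighbor $\xi$, (8), (9) and (12) yield

$$|v(x)|\le C\rho(x)\sigma(\xi),\qquad|\sigma(\xi)-\sigma(x)|\le C\rho(x)H_v(x). \tag{13}$$

Since $\sigma\phi=\min\{\sigma,\eta\}$ and $\phi\le1$, we have

$$\sigma(x)|\phi(\xi)-\phi(x)|\le2|\sigma(\xi)-\sigma(x)|.$$

Together with $\int\nabla_x^jk\,d\xi=0$, this gives $\sigma|\nabla^j\Phi|\le C\rho^{1-j}H_v$ for $j=1,2$. Moreover, $|v|\le C\rho\sigma$ by (13), and $|\nabla v|\le\sigma+C\rho H_v$ by (11). The product rule and the first part of (13) now give

$$|\nabla^2(\Phi v)|\le CH_v,\qquad|\Phi v|\le C\eta\rho, \tag{14}$$

uniformly in $\varepsilon$ and $\eta$.

For $2\varepsilon<d(x)$, the value $\Phi(x)$ is given by the same formulas with $\rho=d$, so it does not depend on $\varepsilon$. Also, $\Phi v=0$ on $F$. Thus, as $\varepsilon\to0$, the functions $\Phi v$ converge pointwise and weakly in $W$. Their limit $v_\eta\preceq v$ satisfies (a) and $|\nabla^2v_\eta|\le CH_v$. From now on let $\rho=d$, so that $v_\eta=\Phi v$ off $F$.

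To prove (b), fix $x$ with $v(x)\ne0$. For large $\eta$, we have $\phi=1$ at all neighbors of $x$. As $\eta\to0$, (13) gives $\phi(\xi)\le C\eta\,d(x)/|v(x)|$ at all neighbors, so $\nabla^j\Phi(x)\to0$ for $j\le2$. On $\{v=0\}$, the Hessians of $v$ and $v_\eta$ vanish a.e. Dominated convergence proves (b).

In the situation of (c), each neighbor $\xi$ of $x$ has $B_\xi\subset B(x_0,4r)$, and the radius of $B_\xi$ is at least $4r/5$. By (9), $\sigma(\xi)\le Cc_0\eta\le\eta$ for a suitable $c_0$. Hence $\Phi(x)=1$. $\square$

The next lemma is where the proofs of Theorems 2.3 and 2.4 use $N\ge2$.

**Lemma 3.2.** *Let $z\in W$ vanish at $x_0\in\Omega$. Then $z$ is a limit in $W$ of functions $\tilde z\preceq z$ which vanish near $x_0$.*

*Proof.* Take a cutoff $\zeta$ equal to $1$ near $x_0$. Apply Lemma 3.1 with $F=\{x_0\}$ and large $\eta$. Then $v=(\zeta z)_\eta$ is close to $\zeta z$, and $|v(x)|\le C\eta|x-x_0|$. By (8), $|G_Bv|\le C\eta+CE_Bv$ for balls centered at $x_0$.

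By (10) and $N\ge2$, the functions $\psi((\cdot-x_0)/r)\,v$ remain bounded in $W$ as $r\to0$. They therefore converge weakly to zero. Mazur's lemma provides a convex combination $\chi$ of these cutoffs with $\|\chi v\|_W$ arbitrarily small. Take $\tilde z=(1-\zeta)z+(1-\chi)v$. $\square$

**Step 2** uses a criterion for one function to be approximately a nonnegative multiple of another near their common zeros.

**Lemma 3.3** (Gluing). *Let $v,z\in H^2(\Omega)$ vanish on a compact set $F\subset\Omega$. Suppose that there is $C_1$ such that for all small $r$ and every ball $B=B(x_0,4r)$ with $x_0\in F$, some $c\in[0,C_1]$ satisfies*

$$|G_Bv-c\,G_Bz|\le C_1(E_Bv+E_Bz). \tag{15}$$

*Then there are cutoffs $\chi_r$ equal to $1$ near $F$, and nonnegative $\varphi_r\in C_c^\infty(\Omega)$, such that $\chi_rv-\varphi_rz\to0$ in $W$.*

*Proof.* Let $\{x_i\}$ be a maximal $r$-separated subset of $F$. The balls $B_i=B(x_i,4r)$ have bounded overlap. Choose nonnegative $\theta_i\in C_c^\infty(B_i)$ with $|\nabla^j\theta_i|\le Cr^{-j}$, whose sum $\chi_r$ is a cutoff equal to $1$ near $F$. Let $c_i$ be given by (15), and put $\varphi_r=\sum c_i\theta_i$. Applying (10) to $v-c_iz$ and summing, we obtain

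$$\|\nabla^2(\chi_rv-\varphi_rz)\|_{L^2}^2\le C\int_{\{\operatorname{dist}(\cdot,F)<4r\}}\big(|\nabla^2v|^2+|\nabla^2z|^2\big).$$

The right hand side tends to zero, because both Hessians vanish a.e. on $F$. $\square$

**Proposition 3.4** (Approximation by Point Loads). *Let $R\subset A\subset U\subset\Omega$, with $R,A$ compact and $U$ open. Let $z\in W$, and let $\tau\in W'$ be supported in $A$. Assume that*

$$z\le0\text{ on }R,\qquad\tau\ge0\text{ on }\Omega\setminus R,\qquad z\tau\ge0.$$

*Then $(z,\tau)$ is a limit in $W\times W'$ of pairs $(z',\tau^+-\tau^-)$, where $z'\preceq z$ and $\tau^\pm$ are finitely supported nonnegative measures with*

$$\operatorname{supp}\tau^-\subset R,\qquad\operatorname{supp}\tau^+\subset U\cap\{z'\ge0\}. \tag{16}$$

*Proof.* We first note that $z\tau\ge0$ alone implies

$$\tau\ge0\text{ on }\{z>0\},\qquad\tau\le0\text{ on }\{z<0\}. \tag{17}$$

Indeed, let $\varphi\ge0$ be a test function on one of these open sets. Then $\varphi/|z|$ belongs to $H^2$, and by mollification it may be used in the inequality $z\tau\ge0$.

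Shrinking $U$, we may take a cutoff $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $U$. Let $F=R\cap\{z=0\}$. Using Lemma 3.1 for this set, put

$$z'=z-(\zeta z)_\eta,$$

or $z'=z$ if $F$ is empty. Then $z'\preceq z$, and $z'\to z$ as $\eta\to0$. Note that $\{z\ge0\}\subset\{z'\ge0\}$.

Fix $\eta>0$. We show that $\tau$ lies in the closure of the convex cone of all $\tau^+-\tau^-$ satisfying (16). By the separation theorem, it suffices to prove $\langle\tau,v\rangle\ge0$ for each $v\in W$ with

$$v\le0\text{ on }R,\qquad v\ge0\text{ on }U\cap\{z'\ge0\}. \tag{18}$$

Such a function vanishes on $F$, and every $\tilde v\preceq v$ again satisfies (18). Replacing $v$ by $\zeta v$, we may assume that it has compact support.

*The case where $v$ vanishes near $F$.* The open sets $O_1=\{z<0\}$ and $O_2=\Omega\setminus R$ cover $\Omega\setminus F$. The distribution $\tau$ is a nonpositive measure on $O_1$ and a nonnegative measure on $O_2$. It thus vanishes on their intersection. On $O_1$ it is therefore carried by $R$, where $v\le0$. On $O_2$ it is carried by $A\cap\{z\ge0\}$, where $v\ge0$. A partition of unity gives $\langle\tau,v\rangle\ge0$. This also settles the case $F=\emptyset$.

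*The general case.* By Lemma 3.1(a),(b), it suffices to treat $v$ with $|v|\le C_v\,d$, where $d=\operatorname{dist}(\cdot,F)$. We verify (15), with constants which may depend on $C_v$ and $\eta$.

Let $B=B(x_0,4r)\subset U$ with $x_0\in F$. Abbreviate $g_v=G_Bv$, $g_z=G_Bz$ and $e=E_Bv+E_Bz$. If $g_v=0$, take $c=0$. Otherwise we distinguish two cases.

Suppose first that $\sigma_Bz\le c_0\eta$, and put $x=x_0-rg_v/|g_v|$. If $d(x)\ge r/2$, then $z'(x)=0$ by Lemma 3.1(c), so $v(x)\ge0$. If $d(x)<r/2$, then $v$ has a zero within distance $r/2$ of $x$. Either way, there is $x'\in B$ with

$$v(x')\ge0,\qquad g_v\cdot(x'-x_0)\le-r|g_v|/2.$$

By (8), $|g_v|\le Ce$. So (15) holds with $c=0$.

Suppose next that $\sigma_Bz>c_0\eta$. Then (8) gives

$$|g_v|\le C_v+Ce\le C(|g_z|+e).$$

If $|g_z|\le e$, we again take $c=0$. Otherwise put $c=|g_v|/|g_z|\le C$, and write

$$\frac{g_z}{|g_z|}-\frac{g_v}{|g_v|}=\vartheta n,\qquad\vartheta\ge0,\quad|n|=1.$$

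Then $|g_v-cg_z|=\vartheta|g_v|=c\vartheta|g_z|$, so we may assume $\vartheta>0$. In this case

$$g_z\cdot n=\vartheta|g_z|/2,\qquad g_v\cdot n=-\vartheta|g_v|/2.$$

At $x=x_0+rn$, (18) shows that $z(x)<0$ or $v(x)\ge0$. By (8), the first alternative gives $\vartheta|g_z|\le Ce$, and the second gives $\vartheta|g_v|\le Ce$. This proves (15).

With the functions of Lemma 3.3, we conclude that

$$\langle\tau,v\rangle=\langle\tau,(1-\chi_r)v\rangle+\langle\tau,\varphi_rz\rangle+o(1).$$

The first term is nonnegative by the case treated above, and the second by $z\tau\ge0$. $\square$

We turn to **Step 3**.

**Lemma 3.5** (Secants). *Let $y\in K$, and let $O\subset\Omega$ be an open set containing $\{y=1\}$. Let $P,Q\subset\{y=1\}$ be compact, and let $z\in W$ satisfy $z\ge0$ on $P$ and $z\le0$ on $Q$. Assume that $z$ vanishes identically near all but finitely many points of $P$.*

*Then there are $\tilde z\in W$, arbitrarily close to $z$, and a nonnegative $\omega\in C_c^\infty(O\setminus Q)$, such that for all small $t>0$:*

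- *$y-t\omega$ lies in $K$ and equals $1$ on $Q$;*
- *$y-t\omega+t\tilde z$ lies in $K$ and equals $1$ on $P$.*

*Proof.* The set $P_+=P\cap\{z>0\}$ is finite, and $P_0=P\cap\{z=0\}$ is compact. We make three arbitrarily small changes to $z$, each preserving positivity on $P_+$.

First, finitely many applications of Lemma 3.2 make $z$ vanish near $P_0$, while $z\le0$ on $Q$ still holds. Second, we subtract a small positive multiple of a cutoff in $C_c^\infty(\Omega\setminus P)$ which equals $1$ on $Q\cap\operatorname{supp}z$. This makes $z\le0$ near $Q$. Third, we mollify in small balls about the points of $P_+$.

The result $\tilde z$ vanishes near $P_0$, is smooth and positive near $P_+$, and is nonpositive on an open set $V\supset Q\cup P_0$.

Let $Z\subset O$ be a compact neighborhood of $\{y=1\}$. Choose a nonnegative $\omega_0\in C_c^\infty(O\setminus(Q\cup P_0))$ with $\omega_0\ge\tilde z$ on $Z\setminus V$, and hence on $Z$. Let $\kappa\in C_c^\infty(O)$ be a cutoff which equals $1$ on $P_+$ and is supported where $\tilde z$ is smooth and positive. Then

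$$\omega=\kappa\tilde z+(1-\kappa)\omega_0$$

is nonnegative and vanishes near $Q$. It equals $\tilde z$ on $P$ and dominates $\tilde z$ on $Z$. Outside $Z$, the function $1-y$ has a positive lower bound. Both assertions follow. $\square$

*Proof of Theorem 2.3.* Let $(y,\mu)$ be the solution for $b$, and let $(z,\tau)$ satisfy (4).

The function $v=1-y$ is nonnegative and vanishes on $A$. By (8), $|G_Bv|\le CE_Bv$ for small balls centered on $A$. Lemma 3.3, with zero as the second function, gives $\chi_rv\to0$. Thus $y_0=y+\chi_r(1-y)\in K$ is arbitrarily close to $y$, and it equals $1$ on an open set $U\supset A$. Since $W$ embeds compactly into $C(\overline\Omega)$, we can also approximate $\mu$ in $W'$ by a finitely supported measure $\mu_0\ge0$ on $S$.

By (17), Proposition 3.4 applies with $R=A\cap\{z\le0\}$. It provides $(z',\tau^+-\tau^-)$ close to $(z,\tau)$, with $z'=0$ on $S$. Apply Lemma 3.5 to $y_0$ and $z'$, with the finite sets

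$$P=\operatorname{supp}(\mu_0+\tau^+),\qquad Q=\operatorname{supp}(\mu_0+\tau^-).$$

For all small $t$, both

$$(y_0-t\omega,\ \mu_0+t\tau^-)\quad\text{and}\quad(y_0-t\omega+t\tilde z,\ \mu_0+t\tau^+)$$

belong to $\mathcal N$. The first pair is arbitrarily close to $(y,\mu)$. Their difference, divided by $t$, is arbitrarily close to $(z,\tau)$. Lemma 2.6 and Proposition 2.5 complete the proof. $\square$

For **Step 4**, call $(y,\mu)\in\mathcal N$ *saturated* if

$$\liminf_{t\searrow0}\ \frac1t\operatorname{dist}\big((y,\mu)+t(z,\tau),\,\mathcal N\big)=0 \tag{19}$$

for all $(z,\tau)$ satisfying (4)–(5). In other words, the contingent cone of $\mathcal N$ at $(y,\mu)$ is as large as $A$ and $S$ permit.

Fix compact sets $S\subset A$ and an open set $O$ with $A\subset O$ and $\overline O\subset\Omega$. Let

$$Y_0=\{y\in C_c^\infty(O):\ y\le1,\ y=1\text{ near }A\},$$

and let $Y$ be its closure under uniform convergence of all derivatives. We consider two classes of multipliers.

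(i) $M_0$ consists of the finitely supported nonnegative measures on $S$, and $M$ is its closure in $W'$.

(ii) If $S=\overline{\operatorname{int}S}$, we may instead let $M_0$ consist of the nonnegative functions in $C_c^\infty(\operatorname{int}S)$. Then $M$ is its closure under uniform convergence of all derivatives.

In both cases, $Y\times M$ is a nonempty, completely metrizable space which embeds continuously into $\mathcal N$. Moreover, each finitely supported nonnegative measure on $S$ is a $W'$ limit of elements of $M_0$.

**Proposition 3.6.** *In both cases, there is a residual subset of $Y\times M$ whose elements are saturated and satisfy $\{y=1\}=A$ and $\operatorname{supp}\mu=S$. In case (ii), they also satisfy $\mu>0$ on $\operatorname{int}S$.*

*Proof.* For a fixed compact subset of $O\setminus A$, the condition that $y<1$ on it is open and dense. The same holds for the condition that $\mu$ charges a fixed open ball meeting $S$. In case (ii), it also holds for positivity of $\mu$ on a fixed compact subset of $\operatorname{int}S$. Countably many of these conditions give all assertions except saturation.

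The left hand side of (19) is Lipschitz in $(z,\tau)$, and $W\times W'$ is separable. By Baire's theorem, it suffices to fix $(z,\tau)$ satisfying (4)–(5), and $\varepsilon>0$, and to prove density of the open set

$$\big\{(y,\mu)\in Y\times M:\ \operatorname{dist}\big((y,\mu)+t(z,\tau),\mathcal N\big)<\varepsilon t\ \text{ for some }t\in(0,\varepsilon)\big\}. \tag{20}$$

Let $(y,\mu)\in Y_0\times M_0$, with $y=1$ on an open set $U\supset A$. Proposition 3.4 with $R=S$ provides $(z',\tau^+-\tau^-)$ close to $(z,\tau)$. Here $z'\le0$ on $A$ and $z'=0$ on $S$. Choose $m\in M_0$ close to $\tau^-$ in $W'$.

Apply Lemma 3.5 to $y$ and $z'$, with $Q=A$ and $P=\operatorname{supp}\mu\cup\operatorname{supp}\tau^+$. Its last hypothesis holds because $\operatorname{supp}\mu$ is finite or contained in $\operatorname{int}S$. The approximations can be chosen so that $(\tilde z,\tau^+-m)$ is at distance less than $\varepsilon$ from $(z,\tau)$. For all small $t$,

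$$(y-t\omega,\ \mu+tm)\in Y_0\times M_0,\qquad(y-t\omega+t\tilde z,\ \mu+t\tau^+)\in\mathcal N.$$

These pairs differ by $t(\tilde z,\tau^+-m)$. Hence the first lies in (20), and it converges to $(y,\mu)$ in $Y\times M$ as $t\to0$. $\square$

*Proof of Theorem 2.4.* Part (a) is contained in Proposition 2.5. For (b), take a pair from Proposition 3.6 in case (i), and put $b=\mathcal Ly+\mu$. Then apply (19) and Lemma 2.6 with a constant base point. For (c), use case (ii), with $u_d=0$ and $y_d=\gamma\Delta^2y+y+\mu$. $\square$

**Remark 3.7.** Proposition 3.6 concerns generic elements of $Y\times M$, whose states meet the bound to infinite order. It makes no claim about generic data in $L^2(\Omega)$ or about analytic data. For an individual problem, the one-point limit set may be smaller than $\Lambda_1(h)$. Theorem 2.3, in contrast, holds for every problem.

## 4. Directional differentiability and a smooth example

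Define the closed convex cones

$$\mathcal C=\{z\in W:\ z\le0\text{ on }A,\ z=0\text{ on }S\},\qquad \mathcal C_0=\overline{\{z\in\mathcal C:\ z=0\text{ near }S\}}.$$

Let $z^1(h)$ and $z^0(h)$ be the projections of $\mathcal L^{-1}h$ onto $\mathcal C$ and $\mathcal C_0$. In the language of plates, they are the responses which are hinged and clamped along $S$, respectively.

**Theorem 4.1** (Characterization). *For compact sets $S\subset A\subset\Omega$, the following are equivalent.*

(a) *The map $b\mapsto y(b)$ is directionally differentiable at all data with active set $A$ and multiplier support $S$.*

(b) $\mathcal C_0=\mathcal C$.

*If $S=\overline{\operatorname{int}S}$, the equivalence persists when (a) is restricted to $u_d=0$ and $y_d,h\in C_c^\infty(\Omega)$.*

The implication from (b) to (a) belongs to the classical theory [9, 13, 14]. We include its short proof.

*Proof.* We first show that $z^0(h),z^1(h)\in\Lambda_1(h)$. If $z$ is either projection, then $\tau=h-\mathcal Lz$ is nonpositive on the corresponding cone, and $\langle\tau,z\rangle=0$. That cone contains:

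- all functions which vanish near $A$;
- all nonpositive functions in $C_c^\infty(\Omega\setminus S)$;
- the functions $(1\pm\varepsilon\varphi)z$, for $\varphi\in C_c^\infty(\Omega)$ and small $\varepsilon$.

Hence (4)–(5) hold, with $z\tau=0$.

If $v\in\mathcal C\setminus\mathcal C_0$, then $z^1(h)\ne z^0(h)$ for $h=\mathcal Lv$. Since $C_c^\infty(\Omega)$ is dense in $W'$, the same holds for some test function $h$. For the data of Theorem 2.4(b) or (c), both projections are cluster points. So (a) fails.

Conversely, let $\mathcal C_0=\mathcal C$ and $z\in\Lambda_1(h)$. Off $S$, the functional $\tau$ is a nonnegative measure carried by $A$. It is therefore nonpositive on $\mathcal C_0$. Also $z\in\mathcal C$, and $\langle\tau,z\rangle\ge0$ by (4). Thus $z=z^1(h)$, and the one-point quotients $z_t$ converge weakly to this function. By (7) with $\varphi=1$,

$$\|z_t\|_W^2\le\langle h,z_t\rangle\to\langle h,z^1(h)\rangle=\|z^1(h)\|_W^2.$$

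Hence the convergence is strong. $\square$

**Theorem 4.2** (Sharpness of the Lipschitz Estimate). *For any $\Omega$ and $\gamma$ as in Assumption 2.1, and $u_d=0$, there is $y_d\in C_c^\infty(\Omega)$ with the following properties. The functions $y,u,\mu$ belong to $C_c^\infty(\Omega)$, and $\mu>0$ a.e. on the active set. The boundary of the active set is a union of two $C^\infty$ hypersurfaces.*

*Let $u_t$ be the optimal control for the desired state $y_d+th$. For all $h$ outside a proper closed subspace of $L^2(\Omega)$, and in particular for some $h\in C_c^\infty(\Omega)$:*

(a) *The strong $L^2$ cluster points of $(u_t-u)/t$ as $t\searrow0$ span an infinite-dimensional space.*

(b) *For every $p>2$,*

$$\limsup_{t\searrow0}\ \frac{\|u_t-u\|_{L^p(\Omega)}}{t}=\infty.$$

*Moreover, there is a direction $0\ne h\in W'$ for which the quotients oscillate over the entire range allowed by (6):*

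$$\liminf_{t\searrow0}\frac{\|y(b+th)-y(b)\|_W}{t}=0,\qquad\limsup_{t\searrow0}\frac{\|y(b+th)-y(b)\|_W}{t}=\|h\|_{W'}. \tag{21}$$

*Proof.* We first construct the active set in the plane. Let $\Gamma$ be the unit circle, and let $\{x_k\}$ be dense in $\Gamma$. Choose $w_0\in C_c^\infty(B(0,2))$ equal to $|x|^2-1$ near $\Gamma$.

By Lemma 3.2 on $B(0,2)$, there are $w_k\preceq w_{k-1}$ and $r_k\in(0,1)$ such that $w_k=0$ on $B(x_k,r_k)$ and $\|w_k-w_{k-1}\|_{H^2}\le2^{-k}\varepsilon$. The limit $w$ vanishes on $\Gamma$ and on all these balls. For small $\varepsilon$, continuity of the trace gives $\partial_nw\ne0$ in $L^2(\Gamma)$.

Choose $g_k\in C^\infty(\Gamma)$ with values in $[0,1]$, supported in $B(x_k,r_k/2)$, and with $g_k(x_k)>0$. Choose $\varepsilon_k>0$ so small that $g=\sum\varepsilon_kg_k$ converges in $C^\infty(\Gamma)$ and $\sum_{j\ge k}\varepsilon_j<r_k/2$ for all $k$. Put

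$$A=S=\{\varrho\,\xi:\ \xi\in\Gamma,\ 1\le\varrho\le1+g(\xi)\}.$$

Since $\{g>0\}$ is dense in $\Gamma$, this set is the closure of its interior. Its boundary consists of two smooth curves.

If $g(\xi)>0$, let $k$ be the first index with $g_k(\xi)>0$. Then $g(\xi)<r_k/2$, so the radial segment of $A$ over $\xi$ lies in $B(x_k,r_k)$. Hence $w=0$ on $A$.

For $N=3$, rotate $A$, $\Gamma$ and $w$ about an axis in their plane which has positive distance from $B(0,2)$. In either dimension, scale and translate the configuration into $\Omega$, and take the data of Theorem 2.4(c).

Since $A=S$, the cones $\mathcal C$ and $\mathcal C_0$ are subspaces, and $z^1$ is linear. The exceptional subspace is

$$\{h\in L^2(\Omega):\ \partial_nz^1(h)=0\text{ on }\Gamma\}.$$

It is closed. It is proper because $z^1(\mathcal Lw)=w$ and $L^2(\Omega)$ is dense in $W'$. Fix $h$ outside it, and write $z^1=z^1(h)$.

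(a) For $0\le\kappa\in L^\infty(\Gamma)$, let $z_\kappa\in\mathcal C$ solve

$$\langle\mathcal Lz_\kappa,v\rangle+\int_\Gamma\kappa\,\partial_nz_\kappa\,\partial_nv=\langle h,v\rangle\qquad\text{for all }v\in\mathcal C.$$

Then $\tau=h-\mathcal Lz_\kappa$ is supported in $A$, and $\langle\tau,\varphi z_\kappa\rangle=\int_\Gamma\kappa\varphi|\partial_nz_\kappa|^2$. Hence $z_\kappa\in\Lambda_1(h)$.

As $t\searrow0$, the quotient $(z^1-z_{t\kappa})/t$ converges to the solution $e_\kappa\in\mathcal C$ of

$$\langle\mathcal Le_\kappa,v\rangle=\int_\Gamma\kappa\,\partial_nz^1\,\partial_nv\qquad\text{for all }v\in\mathcal C.$$

The map $\kappa\mapsto e_\kappa$ extends linearly to $L^\infty(\Gamma)$, with values in the closed span of $\Lambda_1(h)$. Testing with $v=\varphi z^1$ shows that $e_\kappa=0$ only if $\kappa|\partial_nz^1|^2=0$. Its range is thus infinite-dimensional. This proves (a), since $-\Delta z$ is a cluster point of $(u_t-u)/t$ for every $z\in\Lambda_1(h)$.

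(b) We may assume $p<\infty$. If the quotients were bounded in $L^p(\Omega)$, their cluster point $-\Delta z^1$ would belong to $L^p(\Omega)$. Interior regularity would give $|\nabla z^1|\in W^{1,p}_{\rm loc}(\Omega)$.

For $N=2$, this function is continuous. It vanishes on $\operatorname{int}A$, and hence on $\Gamma$, which contradicts the choice of $h$. For $N=3$, apply the same argument to the average of $|\nabla z^1|$ over the angle of rotation. Near the planar section of $A$, this average is a $W^{1,p}$ function of two variables, and its trace on the circle is the average of the trace on $\Gamma$.

Finally, all elements of $\mathcal C_0$ have zero normal derivative on $\Gamma$, so $w\in\mathcal C\setminus\mathcal C_0$. Choose $0\ne v\in\mathcal C$ orthogonal to $\mathcal C_0$, and put $h=\mathcal Lv$. Then $z^0(h)=0$ and $z^1(h)=v$ are strong cluster points. Together with (6), this proves (21). $\square$

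## 5. A semilinear state equation

As in [8, Section 3], we now replace the Poisson equation in (2) by

$$-D\Delta y+\beta y^3+\alpha y=u+f.$$

The parameter is $\pi=(y_d,u_d,f,D,\alpha,\beta,\gamma)\in L^2(\Omega)^3\times(0,\infty)^4$. Eliminating $u$ gives a smooth objective $J(y,\pi)$ on $W$, whose critical points on $K$ are characterized by $(y,-J_y(y,\pi))\in\mathcal N$.

Let $y^*$ be a local solution for $\pi^*$, with multiplier $\mu^*$. Condition (AC) of [8] states that $\mathcal L^*=J_{yy}(y^*,\pi^*)$ is coercive on $W$. Under this condition, [8, Theorem 3.10] provides a locally unique critical point $y_\pi$ for each $\pi$ near $\pi^*$, and $\pi\mapsto y_\pi\in W$ is Lipschitz.

**Theorem 5.1** (Semilinear Case).

(a) *Assume (AC). For a direction $\dot\pi$, put $h=-J_{y\pi}(y^*,\pi^*)\dot\pi$, and define $\Lambda_1(h)$ with $\mathcal L^*$ in place of $\mathcal L$. All weak cluster points of $(y_{\pi^*+t\dot\pi}-y^*)/t$ as $t\searrow0$ lie in $\Lambda_1(h)$. If $(y^*,\mu^*)$ is saturated, all elements of $\Lambda_1(h)$ are strong cluster points.*

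(b) *For $f=0$ and any positive $D,\alpha,\beta,\gamma$, there are $y_d,u_d\in C_c^\infty(\Omega)$ such that the global solution is smooth and satisfies (AC), while conclusions (a) and (b) of Theorem 4.2 hold for the controls of the critical points $y_\pi$ under perturbations of $y_d$.*

*Proof.* (a) Put $b^*=\mathcal L^*y^*+\mu^*$ and $y_t=y_{\pi^*+t\dot\pi}$. By Lipschitz continuity and Taylor expansion,

$$-J_y(y_t,\pi^*+t\dot\pi)=b^*+th+o(t)-\mathcal L^*y_t.$$

By the analogue of (6), $y_t$ differs by $o(t)$ from the solution of the linear–quadratic problem with operator $\mathcal L^*$ and data $b^*+th$.

The operator $\mathcal L^*$ is symmetric and coercive. Its bilinear form is a compact perturbation of $\gamma D^2\int_\Omega\Delta z\,\Delta v$. These properties are all that the proofs of Proposition 2.5 and Lemma 2.6 require, and saturation does not depend on the operator.

(b) Let $(y^*,\mu^*)$ be the saturated pair of Theorem 4.2. Put

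$$y_d=y^*+\mu^*,\qquad u_d=-D\Delta y^*+\beta(y^*)^3+\alpha y^*.$$

Then $y^*$ is the unique minimizer over $K$ of the first term in (1), and the second term vanishes there. Hence it is the global solution, with multiplier $\mu^*$. Moreover,

$$\langle\mathcal L^*z,z\rangle=\|z\|_{L^2(\Omega)}^2+\gamma\|Tz\|_{L^2(\Omega)}^2,\qquad T=-D\Delta+3\beta(y^*)^2+\alpha.$$

Since $T:W\to L^2(\Omega)$ is an isomorphism, (AC) holds. By (a), the strong cluster points of the control quotients form the set $T\Lambda_1(h)$. For $z\in W$, we have $Tz\in L^p(\Omega)$ if and only if $\Delta z\in L^p(\Omega)$. The proof of Theorem 4.2(a),(b) therefore applies with $\mathcal L^*$ in place of $\mathcal L$. $\square$

## 6. Conclusion

For problem (1)–(2) in two and three dimensions, conditions (4) describe exactly the limits of two-point difference quotients at every solution. Conditions (4)–(5) are the strongest restrictions on one-point limits that can be inferred from the active set and the support of the multiplier. In particular, the Lipschitz estimates of [8] for distributed control extend neither to directional differentiability nor to $L^p$ norms of the control with $p>2$, even for smooth data under strict complementarity. We have not determined the one-point limit sets for analytic data, and we have not treated boundary control.
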